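\documentclass[11pt]{scrartcl}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TSP}{\mathit{TSP}}
\newcommand{\TSPN}{\mathit{TSPN}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\col}{col}

\title{Dimension-Free Bounds and a Fatness Threshold for the Traveling Salesman Problem with Disjoint Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Traveling Salesman Problem with Neighborhoods (TSPN) asks for a shortest tour that meets $n$ given regions. The published approximation factors for disjoint balls in $\R^d$ grow exponentially with $d$, and Bercea suggested that this growth might be avoidable. We determine when it is.

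For disjoint balls of radius $R$ in any dimension, the optimal tour on the centers is at most $(2\sin 10^\circ)^{-3/2}=4.8859\ldots$ times as long as the optimal TSPN tour, up to an additive term $O(e^{-cn})R$. No smaller constant holds in all dimensions.

We then consider disjoint convex bodies of arbitrary sizes, each lying between two concentric balls whose radii have a fixed ratio $\alpha$. When $d$ is part of the input, polynomial-time approximability has a threshold at $\alpha=\sqrt2$. Below it, a constant factor is achievable, and the best one grows as $\Theta(\log\frac1{\sqrt2-\alpha})$ unless $\mathrm P=\mathrm{NP}$. At the threshold, $O(d^2)$ is achievable and $d^{1-\epsilon}$ is NP-hard. Above it, $2^{O(d)}$ is achievable and $2^{o(d)}$ is impossible under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

In the Traveling Salesman Problem with Neighborhoods (TSPN), introduced in its geometric form by Arkin and Hassin~\cite{AH}, we are given $n$ regions in $\R^d$ and look for a shortest closed curve that meets each of them. Disjoint fat regions form the best understood class of inputs. In fixed dimension, disjoint fat regions of similar size admit approximation schemes~\cite{BFG,CJ}. For disjoint balls of arbitrary radii, Elbassioni, Fishkin and Sitters~\cite{EFS} gave a greedy algorithm whose factor is $O(2^d/\sqrt d)$; see \cite[Table 1]{DT}. In unbounded dimension, Antoniadis et al.~\cite{AKLV} proved hardness factors for line neighborhoods: $\sqrt2-\epsilon$ unconditionally on the Unique Games Conjecture, and $2-\epsilon$ under it.

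For disjoint balls of a common radius $R$, the simplest algorithm computes a tour on the centers. Write $\TSP^*$ for an optimal tour on the centers and $\TSPN^*$ for an optimal tour on the balls. Dumitrescu and Mitchell~\cite{DM} combined the detour bound
\begin{equation}\label{eq:detour}
|\TSP^*|\le|\TSPN^*|+2Rn
\end{equation}
with an area bound on $n$ and obtained the asymptotic factor $3.547$ in the plane. Dumitrescu and T\'oth~\cite{DT} obtained $7.01$ in $\R^3$. Bercea~\cite{Ber} lowered the planar factor to $3.53$ by charging the detour to edges. She also suggested that lower bounds which avoid volume packing could remove the exponential dependence on $d$ for balls, and that related arguments might apply to other fat regions.

For balls, \emph{some} dimension-free bound is easy to get. Three disjoint balls already force a path of length proportional to the smallest radius (see \cite[Lemma 19]{QQC}), and three centers lie in a plane. This leaves two questions. What is the true loss of the center tour? And for which fat regions can the dependence on the dimension be removed, by any efficient algorithm?

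\paragraph*{Contributions.}
We first find the exact dimension-free loss of the center tour.

\begin{theorem}\label{thm:center}
Let $\rho=(2\sin\frac{\pi}{18})^{-3/2}=4.8859\ldots$ There are absolute constants $C,c>0$ such that, for any $n$ disjoint balls of radius $R$ in any dimension,
\[
|\TSP^*|\le\rho\,|\TSPN^*|+Ce^{-cn}R .
\]
For every $d\ge2$ there are arbitrarily large instances in $\R^d$ with $|\TSP^*|\ge(\rho-O(1/d))\,|\TSPN^*|$.
\end{theorem}

This improves the earlier bounds on the center tour for every $d\ge3$. It does not improve the planar ones.

Our main result answers the second question. A compact convex set $S$ is \textbf{$\alpha$-fat} if $B(O,r)\subseteq S\subseteq B(O,\alpha r)$ for some point $O$ and some $r>0$.

\begin{theorem}\label{thm:threshold}
Fix $\alpha\ge1$ and $\epsilon>0$. Consider TSPN on $n$ disjoint $\alpha$-fat convex bodies of arbitrary sizes in $\R^d$, where $d$ is part of the input.
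\begin{enumerate}
\item[(i)] If $\alpha=\sqrt2-g$ with $g>0$, there is a polynomial-time $O(\log\frac1g)$-approximation. The exponent of the running time is $O(g^{-2})$. For all sufficiently small $g$, some factor $\Omega(\log\frac1g)$ is NP-hard to achieve. The implied constants are absolute.
\item[(ii)] If $\alpha=\sqrt2$, there is a polynomial-time $O(d^2)$-approximation, and the factor $d^{1-\epsilon}$ is NP-hard to achieve.
\item[(iii)] If $\alpha>\sqrt2$, there is a polynomial-time $O(\alpha(\alpha+2)^d)$-approximation. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves a factor $2^{o(d)}$.
\end{enumerate}
Moreover, for every $\alpha\ge\sqrt2$, the factor $n$ is achievable and $n^{1-\epsilon}$ is NP-hard to achieve.
\end{theorem}

In terms of $n$, then, the problem passes directly from constant-factor approximable to essentially inapproximable. We do not determine the exact power of $d$ in (ii).

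The threshold has a geometric meaning. Each point of an $\alpha$-fat body is the apex of a cone of half-angle $\arcsin(1/\alpha)$ that initially stays in the body. At $\alpha=\sqrt2$ this cone has a right aperture. By Rankin's bounds on spherical caps~\cite{Ran}, only boundedly many wider cones, and $O(d)$ right cones, can share an apex without overlapping. Exponentially many narrower cones can.

To prove Theorem~\ref{thm:center}, we view the tour as a resistor network. Its Green's function weights all pairwise distances between centers at once. As in~\cite{Ber}, we then charge edge by edge, and we use the three-disk bound from that paper.

The $O(d^2)$ and exponential upper bounds in Theorem~\ref{thm:threshold} use the greedy rule of~\cite{EFS}, and the exponential bound is essentially theirs. For the logarithmic factor we run that rule on a sample and attach the other bodies by set cover. This combines the ideas of sample-and-augment~\cite{GKPR} and of bounded Steiner components~\cite{Zel}.

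For the lower bounds, we turn overlapping convex sets into disjoint fat bodies in such a way that tour length measures their piercing number. The link between piercing and graph coloring in high dimension goes back to Megiddo~\cite{Meg}. Our use of shifted labels in (iii) is inspired by the coloring reductions of~\cite{LY,FK}, but that proof needs no PCP theorem.

\paragraph*{Preliminaries.}
We write $|AB|$ for the distance between two points and $|\mathcal T|$ for the length of a tour. The body $S_i$ is given by its center $O_i$, its inner radius $r_i$ and a separation oracle. In Sections~\ref{sec:center} and~\ref{sec:alg} we fix an optimal tour $P_1,\dots,P_n$ with $P_i\in S_i$. Its length is $L$, and indices are taken modulo $n$. Fatness is sometimes defined with balls that are not concentric. That changes $\alpha$ by at most a factor of two, and the value $\sqrt2$ refers to our definition.

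Our algorithms solve convex programs, such as finding the shortest tour of given bodies in a given order. We treat these as solvable exactly in polynomial time. In the Turing model, the ellipsoid method adds an error $2^{-b}$ to the tour length, in time polynomial in $b$. Our hard instances are explicit: each body is the convex hull of a ball and a rational polytope. An additive error of $1$ does not affect the reductions.

\section{The Center Tour on Uniform Balls}\label{sec:center}

We scale so that $R=1$. By~\eqref{eq:detour} we may assume $n\ge7$. Let $a=2\sin\frac\pi{18}=0.34729\ldots$, which satisfies $a^3-3a+1=0$, and put
\[
s=2a^{3/2},\qquad \mu=\frac{1-a^2}{2\sqrt a}=0.7461\ldots,\qquad \bar x=\frac{s}{\mu}=\frac{4a^2}{1-a^2}=0.5486\ldots
\]
Then $\rho=2/s$ and $\mu s=1-2a<0.3055$. The number $s$ will be the edge length of the extremal tour. For each edge define
\[
x_i=|P_iP_{i+1}|/\mu>0,\qquad y_i=|O_iO_{i+1}|-2\ge0 .
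\]

\subsection{From Tours to Resistor Networks}

Take the cycle $1,\dots,n$, give the edge $\{i,i+1\}$ resistance $x_i$, and join every vertex to the ground by a unit resistor. Let $E$ be the matrix with $(Ev)_i=v_{i+1}-v_i$. The matrix of the network and its Green's function are
\[
M=I+E^{\mathsf T}\operatorname{diag}(x_i)^{-1}E,\qquad G=M^{-1}.
\]
The matrix $G$ is symmetric, its rows sum to $1$, and its entries are nonnegative by the maximum principle. See~\cite{LP} for the facts on networks that we use.

\begin{lemma}\label{lem:energy}
$\displaystyle n+\mu L\ \ge\ 2(n-\tr G)+\sum_iG_{i,i+1}(y_i^2+4y_i)$.
\end{lemma}
\begin{proof}
For $o\in\R^n$, the function $|p-o|^2+p^{\mathsf T}(M-I)p$ is minimized at $p=Go$. Its minimum is $o^{\mathsf T}(I-G)o=\sum_{i<j}G_{ij}(o_i-o_j)^2$. Applying this to each coordinate gives
\[
n+\mu L\ \ge\ \sum_i|P_iO_i|^2+\sum_i\frac{|P_iP_{i+1}|^2}{x_i}\ \ge\ \sum_{i<j}G_{ij}|O_iO_j|^2 .
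\]
Now use $|O_iO_{i+1}|^2=4+4y_i+y_i^2$ for consecutive pairs, $|O_iO_j|^2\ge4$ for the others, and $2\sum_{i<j}G_{ij}=n-\tr G$.
\end{proof}

\subsection{Properties of the Network}

We compare the network with the uniform one, in which every resistance on the cycle is $\bar x$. The eigenvalues of $EE^{\mathsf T}=E^{\mathsf T}E$ are $w_k=2-2\cos(2\pi k/n)$. Set
\[
a_n=\frac1n\sum_k\frac{\bar x}{\bar x+w_k},\qquad b_n=\frac1n\sum_k\frac{w_k}{(\bar x+w_k)^2}.
\]
These are equally spaced Riemann sums of analytic periodic functions, so they converge exponentially fast. The integral for $a_n$ is $\sqrt{\bar x/(\bar x+4)}=a$. The integral for $b_n$ is the derivative of this square root with respect to $\bar x$, which is $(1-a^2)^2/(8a)$. Thus
\begin{equation}\label{eq:limits}
a_n=a+O(e^{-cn}),\qquad b_n=\mu^2/2+O(e^{-cn}).
\end{equation}
We allow $c>0$ to decrease from line to line.

\begin{lemma}\label{lem:trace}
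$\displaystyle 2\tr G\le 2an+\mu(L-sn)-\mu^2\sum_i\frac{(x_i-\bar x)^2}{4+x_i}+O(e^{-cn})$.
\end{lemma}
\begin{proof}
Thomson's principle says that $G_{jj}\le|e_j-E^{\mathsf T}f|^2+\sum_ix_if_i^2$ for every $f\in\R^n$. Hence, for every $n\times n$ matrix $X$ with rows $X_i$,
\[
\tr G\le\Phi(X)+\sum_i(x_i-\bar x)|X_i|^2,\qquad\text{where }\Phi(X)=\|I-E^{\mathsf T}X\|_F^2+\bar x\|X\|_F^2 .
\]
The quadratic function $\Phi$ is minimized at $Y=(\bar xI+EE^{\mathsf T})^{-1}E$, where its value is $na_n$. Every row of the circulant matrix $Y$ has squared norm $b_n$. Since $\|E\|\le2$, we have $\Phi(X)\le na_n+(4+\bar x)\|X-Y\|_F^2$.

Choose $X_i=(1-\theta_i)Y_i$ with $\theta_i=(x_i-\bar x)/(4+x_i)$. Then $\tr G\le na_n+b_n\sum_it_i$, where
\[
t_i=(4+\bar x)\theta_i^2+(x_i-\bar x)(1-\theta_i)^2=\frac{(4+\bar x)(x_i-\bar x)}{4+x_i}=(x_i-\bar x)-\frac{(x_i-\bar x)^2}{4+x_i}.
\]
We have $|t_i|\le5$ and $\mu\sum_i(x_i-\bar x)=L-sn$, so the lemma follows from~\eqref{eq:limits}.
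\end{proof}

The next lemma shows that a large distance between consecutive centers gets enough weight in Lemma~\ref{lem:energy}.

\begin{lemma}\label{lem:offdiag}
$G_{i,i+1}\ge1/(6.4+10.24x_i)$ for every $i$.
\end{lemma}
\begin{proof}
We start with the three-disk argument of~\cite{Ber}. The vectors $O_j-P_j$ have norm at most $1$. For three of them, the squared mutual distances sum to at most $9$, so their triangle has perimeter at most $3\sqrt3$. A triangle of centers has perimeter at least $6$. Therefore the triangle $P_jP_{j+1}P_{j+2}$ has perimeter at least $6-3\sqrt3$, and
\begin{equation}\label{eq:pair}
x_j+x_{j+1}\ge(6-3\sqrt3)/(2\mu)>0.53\qquad\text{for all }j.
\end{equation}

Eliminate all vertices other than $i$ and $i+1$ by taking a Schur complement. The two remaining vertices have conductances $g_1,g_2>0$ to the ground and a conductance $h\ge1/x_i$ between them. Inverting the $2\times2$ matrix gives
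\[
G_{i,i+1}=\frac1{g_1+g_2+g_1g_2/h}\ge\frac1{g_1+g_2+g_1g_2x_i}.
\]
By symmetry, it suffices to prove $g_1\le3.2$.

The number $g_1+h-1/x_i\ge g_1$ is the effective conductance from $i$ to the ground after we delete the edge $\{i,i+1\}$ and ground $i+1$. It cannot decrease if we also ground $i-6$. What remains is a ladder of three sections. Each section consists of a vertex, a resistor $x$, a second vertex and a resistor $x'$, and $x+x'\ge0.53$ by~\eqref{eq:pair}.

Let $f(z)=z/(1+z)$, which is increasing and $1$-Lipschitz on $[0,\infty)$. If a section is followed by a conductance $\gamma$ to the ground, its input conductance is
\[
1+\frac1{x+f(x'+1/\gamma)}\le1+\frac1{f(0.53+1/\gamma)}=2+\frac1{0.53+1/\gamma}.
\]
Starting from $\gamma=\infty$, three applications give the upper bounds $3.9$, $3.28$ and $3.2$.
\end{proof}

We can now bound the contribution of each edge.

\begin{lemma}\label{lem:charge}
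For all $x,y\ge0$,
\[
\frac{y^2+4y}{6.4+10.24x}+\mu^2\frac{(x-\bar x)^2}{4+x}\ge\mu sy .
\]
\end{lemma}
\begin{proof}
Put $u=x-0.65$. Since $\mu s(6.4+10.24\cdot0.65)<4$,
\[
\frac{y^2+4y}{6.4+10.24x}-\mu sy\ \ge\ \frac{y^2-10.24\,\mu s\,uy}{10.24\,(u+1.275)} .
\]
If $u\le0$, the right side is nonnegative. If $u>0$, its minimum over $y$ is $-10.24\,a^3\mu^2u^2/(u+1.275)$, and $10.24\,a^3<0.43$. In that case we also have $x-\bar x>u+0.1$. It remains to note that
\[
(u+0.1)^2(u+1.275)-0.43u^2(u+4.65)=u\,(0.57u^2-0.5245u+0.265)+0.01275
\]
is positive, because the quadratic in parentheses has negative discriminant.
\end{proof}

\subsection{The Sharp Bound}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
Substitute Lemma~\ref{lem:trace} into Lemma~\ref{lem:energy} and use $1-2a=\mu s$. With Lemmas~\ref{lem:offdiag} and~\ref{lem:charge}, we get
\begin{align*}
2\mu L+O(e^{-cn})&\ge2\mu sn+\sum_i\Big(G_{i,i+1}(y_i^2+4y_i)+\mu^2\frac{(x_i-\bar x)^2}{4+x_i}\Big)\\
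&\ge\mu s\sum_i(2+y_i)\ \ge\ \mu s\,|\TSP^*|.
\end{align*}
Dividing by $\mu s$ gives the upper bound.

For the lower bound, let $k=d+1$ and $O_i=\sqrt2e_i$ for $1\le i\le k$. These points form a regular $d$-simplex of side $2$. Let $G$ be the Green's function of the uniform network on $k$ vertices, and put $P_i=\sum_jG_{ij}O_j$. By cyclic symmetry and~\eqref{eq:limits},
\begin{align*}
|P_iO_i|^2&=\tfrac2k\tr(I-G)^2=2(1-a_k-\bar xb_k)=1+O(e^{-ck}),\\
|P_iP_{i+1}|^2&=\tfrac2k\tr(EG^2E^{\mathsf T})=2\bar x^2b_k=s^2+O(e^{-ck}).
\end{align*}
Scale all the points by $1+1/k$, so that the unit balls around the $O_i$ are disjoint. Then move each $P_i$ by $O(1/k)$ into its ball. The resulting tour has length $sk+O(1)$.

Now place $m$ translates of this configuration along a line, at spacing $10$. We have $|\TSPN^*|\le m(sk+O(1))$ and $|\TSP^*|\ge2mk$, so the ratio is at least $2/s-O(1/d)$.
\end{proof}

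\section{Improved Bounds on Fat Bodies}\label{sec:alg}

Bodies of different sizes cannot simply be replaced by their centers. In this section we isolate one packing parameter $\kappa$, and we give an $O(\kappa)$-approximation and an $O(\log\kappa)$-approximation. Let $\delta_i=2\alpha r_i$, an upper bound on the diameter of $S_i$.

\subsection{The Packing Parameter}

Parts (a) and (b) of the next lemma are standard estimates for spherical codes, in the spirit of~\cite{Ran}.

\begin{lemma}\label{lem:pack}
Consider $k$ convex $\alpha$-fat bodies with disjoint interiors and inner radii at least $r$. Choose one point in each, and let $\Delta r$ be the diameter of the chosen set.
\begin{enumerate}
\item[(a)] $\Delta\ge\sqrt{2-2/k}-\alpha$. In particular, $\Delta\ge g/2$ if $\alpha=\sqrt2-g<\sqrt2$ and $k\ge3/g$. For three balls, $\Delta>1/7$.
\item[(b)] If $\alpha=\sqrt2$ and $k\ge4(d+1)$, then $\Delta\ge1/(3(d+1))$.
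\item[(c)] If $k\ge(\alpha+2)^d$, then $\Delta\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r=1$ and put the origin at one of the chosen points. Shrink the inner ball of each body toward its chosen point until it has radius $1$. By convexity it stays inside the body. The new centers $v_i$ satisfy $|v_i|\le\alpha+\Delta$ and $|v_i-v_j|\ge2$.

For (a), we have $2k(k-1)\le\sum_{i<j}|v_i-v_j|^2\le k\sum_i|v_i|^2\le k^2(\alpha+\Delta)^2$. For (c), comparing volumes gives $k\le(\alpha+\Delta+1)^d$.

For (b), append a coordinate to each $v_i$ so that its norm becomes $\sqrt2+\Delta$, and then normalize. We get unit vectors in $\R^{d+1}$ with inner products $h_{ij}\le\beta$ for $i\ne j$, where $\beta=1-2/(\sqrt2+\Delta)^2\le\sqrt2\Delta$. Their Gram matrix is positive semidefinite and has rank at most $d+1$. Hence $\sum_{i,j}h_{ij}\ge0$ and $\sum_{i,j}h_{ij}^2\ge k^2/(d+1)$, and
\[
2k\ge\sum_{i,j}(h_{ij}+1)(h_{ij}-\beta)\ge k^2\Big(\frac1{d+1}-\beta\Big).
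\]
So $\beta\ge1/(2(d+1))$, which proves (b).
\end{proof}

We call an instance \textbf{$\kappa$-sparse} if every path that visits $\kappa$ distinct bodies is at least as long as the smallest $\delta_i$ among them. Suppose that Lemma~\ref{lem:pack} gives $\Delta\ge\Delta_0$ for $k$ bodies. Cutting a path into runs of $k$ visits shows that $\kappa=k\lceil2\alpha/\Delta_0\rceil$ works. In the three cases of Theorem~\ref{thm:threshold} we obtain, respectively,
\begin{equation}\label{eq:kappa}
\kappa=O(g^{-2}),\qquad\kappa=O(d^2),\qquad\kappa=O(\alpha(\alpha+2)^d).
\end{equation}
We round $\kappa$ up to a power of two.

Let $A_i(m)$ be the length of the walk $P_i,P_{i+1},\dots,P_{i+m}$. Then $\sum_iA_i(m)=mL$. By sparsity, for $m<n$,
\begin{equation}\label{eq:few}
\text{fewer than $\kappa$ of the indices $j=i+1,\dots,i+m$ have $\delta_j>A_i(m)$.}
\end{equation}

\subsection{The Greedy Tour}

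Let $F$ be a nonempty set of indices. Following~\cite{EFS}, process $F$ in order of nondecreasing $\delta_i$. Choose $Q_i\in S_i$ as close as possible to the set of points chosen earlier, with the first choice arbitrary. Let $Q=\{Q_i:i\in F\}$. For the analysis, define for every $i\in\{1,\dots,n\}$
\[
\psi_F(i)=\min_{j\in F}\big(|P_iP_j|+\delta_j\big).
\]

\begin{lemma}\label{lem:greedy}
Every $P_i$ is within distance $\psi_F(i)$ of $Q$. A tour through $Q$ of length at most $2L+4\sum_{i\in F}\psi_F(i)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
The first claim follows from $|P_iQ_j|\le|P_iP_j|+\delta_j$.

Let $i\in F$. If $\psi_F(i)=\delta_i$, join $Q_i$ to $P_i$. Otherwise the minimum is attained at some $j$ with $\delta_j<\delta_i$. This $j$ was processed before $i$, so $Q_i$ is within $|P_iQ_j|\le\psi_F(i)$ of an earlier chosen point, and we join it to that point. These segments connect all of $Q$ to the optimal tour. Doubling them shows that $Q$ has a tour of length at most $L+2\sum_{i\in F}\psi_F(i)$. The doubled minimum spanning tree of $Q$ is at most twice as long.
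\end{proof}

\begin{theorem}\label{thm:kappa}
On $\kappa$-sparse instances, the factor $\min(n,10\kappa)$ is achievable in polynomial time.
\end{theorem}
\begin{proof}
First find a point whose largest distance to the bodies is smallest. This distance is at most $L/2$, so going from the point to each body and back costs at most $nL$.

If $n>\kappa$, also apply Lemma~\ref{lem:greedy} with $F=\{1,\dots,n\}$. By~\eqref{eq:few}, $\psi_F(i)\le2A_i(\kappa)$, so this tour has length at most $2L+8\kappa L$. Return the shorter tour.
\end{proof}

\subsection{Sampling and Covering}

The greedy rule loses a factor $\kappa$, but this loss disappears on a sample of rate $1/\kappa$. The sample is still dense enough for the other bodies to be attached cheaply in batches.

\begin{theorem}\label{thm:log}
On $\kappa$-sparse instances, a deterministic $O(\log\kappa)$-approximation can be computed in time $n^{O(\kappa)}$ times a polynomial in the input size.
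\end{theorem}
\begin{proof}
If $n\le2\kappa$, try all orders. Otherwise let $i_0$ be the index of a smallest body. By sparsity, $\delta_{i_0}\le L$. Let $\xi_1,\dots,\xi_n$ be $5$-wise independent bits with mean $1/\kappa$, drawn from a standard sample space of size $n^{O(1)}$. Put $F=\{i_0\}\cup\{j:\xi_j=1\}$.

We claim that, for every integer $h\ge1$ and either value of $\xi_i$,
\begin{equation}\label{eq:tail}
\Pr\big[\psi_F(i)>2A_i((h+1)\kappa)\ \big|\ \xi_i\big]\le4/h^2 .
\end{equation}
Let $m=(h+1)\kappa$. If $m\ge n$, then $\psi_F(i)\le|P_iP_{i_0}|+\delta_{i_0}\le2L\le2A_i(m)$, and the probability is zero. Otherwise, by~\eqref{eq:few}, at least $h\kappa$ of the indices $i+1,\dots,i+m$ have $\delta_j\le A_i(m)$. The event in~\eqref{eq:tail} requires all their bits to be zero. Given $\xi_i$, these bits are $4$-wise independent, and their sum has mean $\nu\ge h$. By the fourth moment inequality, the sum vanishes with probability at most $(\nu+3\nu^2)/\nu^4\le4/h^2$.

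It follows that $\mathbb E[\psi_F(i)\mid\xi_i]\le\beta_i$, where
\[
\beta_i=2A_i(2\kappa)+\sum_{h\ge1}\frac8{h^2}\big(A_i((h+2)\kappa)-A_i((h+1)\kappa)\big).
\]
We have $\sum_i\beta_i=(4+8\pi^2/6)\kappa L\le18\kappa L$ and $\psi_F(i_0)\le L$. Taking expectations, we find an outcome with
\begin{equation}\label{eq:good}
\sum_{i\in F}\psi_F(i)+\frac1\kappa\sum_{i=1}^n\psi_F(i)\le37L .
\end{equation}

For each outcome, the algorithm computes $Q$ and the tour of Lemma~\ref{lem:greedy}. To each set of at most $2\kappa$ bodies it assigns as cost the length of a shortest closed tour through these bodies and some point of $Q$. It then covers all bodies by the greedy algorithm for weighted set cover, which has ratio at most $1+\ln2\kappa$~\cite{Chv}. Finally, it splices the selected tours into the tour through $Q$. The best result over all outcomes is returned.

Suppose that~\eqref{eq:good} holds. Then the tour through $Q$ has length $O(L)$. Cut $P_1,\dots,P_n$ into runs of between $\kappa$ and $2\kappa$ consecutive points. Join each run to $Q$ at its point of smallest $\psi_F$, and double the resulting tree. This gives a cover of cost at most $2L+\frac2\kappa\sum_i\psi_F(i)\le76L$. So the output has length $O(L\log\kappa)$.
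\end{proof}

Theorems~\ref{thm:kappa} and~\ref{thm:log}, together with~\eqref{eq:kappa}, prove all the upper bounds in Theorem~\ref{thm:threshold}.

\section{Lower Bounds from Piercing}\label{sec:hard}

All three reductions start from nonempty polytopes $K_1,\dots,K_n$, which may overlap and which we call \textbf{cores}. A set of cores is an \textbf{$\eta$-group} if we can choose one point in each so that the chosen points have diameter at most $\eta$. Let $\tau_\eta$ be the least number of $\eta$-groups that cover all the cores. Thus $\tau_0$ is the piercing number.

\subsection{Making the Cores Fat and Disjoint}

We attach a large ball to each core. Away from its core, a body is then so thick that few such bodies can be visited at one place.

\begin{lemma}\label{lem:fatten}
Let $O_1,\dots,O_n$ have mutual distances at least $2r$. Suppose that $|zO_i|\le\alpha r$ and $|zO_i|\le|zO_j|$ for all $i,j$ and all $z\in K_i$. Then we can construct disjoint $\alpha$-fat convex bodies such that, for all $\eta\in(0,1]$,
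\[
\frac{\eta\,(\tau_\eta-3)}{126\,\alpha}\le|\TSPN^*|\le L_K+1,
\]
where $L_K$ is the length of a shortest tour on the cores.
\end{lemma}
\begin{proof}
The body $S_i'=\conv(K_i\cup B(O_i,r))$ is $\alpha$-fat and lies in the Voronoi cell of $O_i$. Let $S_i$ be obtained by shrinking $S_i'$ about $O_i$, so slightly that no point moves by more than $1/(2n)$. The $S_i$ lie in the open Voronoi cells and are therefore disjoint. The upper bound follows by moving the $n$ points of a tour on the cores.

For the lower bound, take a tour of length $L$ with points $P_i\in S_i\subseteq S_i'$. Write $P_i=(1-\lambda_i)z_i+\lambda_ib_i$ with $z_i\in K_i$ and $b_i\in B(O_i,r)$. Then $|P_iz_i|\le2\alpha\lambda_ir$, and
\[
P_i\in B\big((1-\lambda_i)z_i+\lambda_iO_i,\ \lambda_ir\big)\subseteq S_i' .
\]
These balls have disjoint interiors. Call $i$ \emph{far} if $|P_iz_i|>\eta/3$. The ball of a far index has radius more than $\eta/(6\alpha)$. By Lemma~\ref{lem:pack}(a), an arc of length at most $\eta/(42\alpha)$ contains $P_i$ for at most two far indices. The other indices on the arc form an $\eta$-group, as witnessed by their points $z_i$. The tour splits into at most $42\alpha L/\eta+1$ such arcs, and each arc needs at most three groups.
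\end{proof}

From $\alpha=\sqrt2$ onward, suitable centers exist for arbitrary cores.

\begin{lemma}\label{lem:centers}
Fix $\alpha\ge\sqrt2$ and let the cores lie in $[0,1]^D$. In polynomial time we can construct disjoint $\alpha$-fat convex bodies in $\R^{D+n}$ such that, for all $\eta\in(0,1]$,
\begin{equation}\label{eq:sandwich}
\frac{\eta\,(\tau_\eta-3)}{126\,\alpha}\le|\TSPN^*|\le\sqrt D\,\tau_0+1 .
\end{equation}
If $\alpha>\sqrt2$, dimension $D+O_\alpha(\log n)$ suffices.
\end{lemma}
\begin{proof}
We use integer vectors $Z_1,\dots,Z_n$ of a common norm $\nu$ whose mutual distances exceed $2\nu/\alpha$. For $\alpha\ge\sqrt2$, take $Z_i=ne_i-\mathbf1\in\R^n$. For $\alpha>\sqrt2$, fix $\beta\in(\alpha^{-2},\frac12)$ and take $n$ words of a $\pm1$ code of relative distance $\beta$. The greedy Gilbert--Varshamov construction gives such a code of length $O_\alpha(\log n)$ in time $n^{O_\alpha(1)}$.

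Choose a rational $\sigma>2\nu/\alpha$ that is at most the minimum distance. Identify $K_i$ with $K_i\times\{0\}$, and put $O_i=(0,HZ_i)$ and $r=H\sigma/2$. A point of a core is equidistant from all the $O_j$. Its squared distance to them is at most $D+H^2\nu^2$, which is at most $\alpha^2r^2$ for an integer $H$ with polynomially many bits. Now apply Lemma~\ref{lem:fatten}, and note that $L_K\le\sqrt D\,\tau_0$.
\end{proof}

\subsection{At and Above the Threshold}

For every $\epsilon>0$, it is NP-hard to estimate the chromatic number $\chi$ of an $N$-vertex graph within a factor $N^{1-\epsilon}$~\cite{FK,Zuc}. We also use the bound $\chi\le(1+\ln N)\chi_f$, where $\chi_f$ is the fractional chromatic number~\cite{Lov}.

\begin{theorem}\label{thm:color}
For fixed $\alpha\ge\sqrt2$ and $\epsilon\in(0,1)$, the factors $n^{1-\epsilon}$ and $d^{1-\epsilon}$ are NP-hard to achieve on disjoint $\alpha$-fat convex bodies.
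\end{theorem}
\begin{proof}
For a vertex $v$, let
\[
C_v=\{z\in[0,1]^N:\ z_v=1,\ z_u=0\text{ for all neighbors $u$ of $v$}\}.
\]
Put $t=\lceil1/\epsilon\rceil$. The cores are the $n=N^t$ products $C_{v_1}\times\dots\times C_{v_t}$, so $D=tN$. The $t$-tuples of indicator vectors of color classes pierce them, and hence $\tau_0\le\chi^t$.

If $u$ and $v$ are adjacent, then $C_u$ and $C_v$ are at distance at least $1$. So the index tuples of a $\frac12$-group lie in a product of $t$ independent sets. By LP duality, there are nonnegative vertex weights of total $\chi_f$ that give each independent set weight at most $1$. Under the product weights, each group has weight at most $1$. Thus $\tau_{1/2}\ge\chi_f^t$.

Apply Lemma~\ref{lem:centers}. For large $N$ we have $d\le2n$, so either of the two factors is at most $2n^{1-\epsilon}$. The length $T$ of the approximate tour then satisfies
\[
\Omega\Big(\big(\chi/(1+\ln N)\big)^t\Big)\le T+1\le O\big(N^{t(1-\epsilon)+1/2}\chi^t\big).
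\]
So $(T+1)^{1/t}$ determines $\chi$ within a factor $O(N^{1-\epsilon/2}\log N)$, which is NP-hard.
\end{proof}

\subsection{Above the Threshold}

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$. By the sparsification lemma~\cite{IPZ} and the usual splitting of variables, we may assume that clauses have at most three literals and that each variable occurs in at most three clauses.

We need a gap that is exponential in $N$, in dimension $O(N)$. The idea is to build a relaxation in which every point is fractional on a constant fraction of the blocks of variables, whenever the formula is unsatisfiable. Each fractional block then halves the number of cores that the point can serve.

\begin{theorem}\label{thm:eth}
Fix $\alpha>\sqrt2$. Under ETH, no polynomial-time algorithm achieves a factor $2^{o(d)}$ on disjoint $\alpha$-fat convex bodies.
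\end{theorem}
\begin{proof}
Let $B\ge2$ be a constant, to be chosen last, and let $N$ be large. After padding, split the variables into $t=N/B$ blocks of size $B$. Two blocks are \emph{adjacent} if they share a clause. Each block is adjacent to at most $6B$ others.

An assignment $\sigma$ to a set $I$ of blocks is \emph{refutable} if there is a set $U\supseteq I$ of at most $t/(B+1)$ blocks such that no extension of $\sigma$ to $U$ satisfies all the clauses contained in $U$. There are at most $2^t$ sets $U$. Each has at most $(2^B+1)^{|U|}\le2^t$ partial assignments, and each of these has at most $2^t$ extensions. So all refutable assignments can be listed in time $8^t\operatorname{poly}(N)$.

Fix a prime $q\in[2B,4B]$. A \emph{label} is a polynomial $f=f_0+f_1X+\dots+f_BX^B$ over $\F_q$ with $f_1,\dots,f_B\in\{0,1\}$. It \emph{encodes} the block assignment $(f_1,\dots,f_B)$, and its constant term is arbitrary. Two distinct labels agree on at most $B\le q/2$ points.

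We use a coordinate $z_{j,f}$ for each block $j$ and label $f$, so $D=tq2^B$. Let $z_j(\sigma_j)$ be the sum of $z_{j,f}$ over the labels encoding $\sigma_j$. Define a polytope $K\subseteq[0,1]^D$ by $z\ge0$, by $\sum_fz_{j,f}=1$ for every $j$, and by
\begin{equation}\label{eq:nogood}
\sum_{j\in I}z_j(\sigma_j)\le|I|-1\qquad\text{for every refutable assignment $\sigma$ to a set $I$.}
\end{equation}
For each $T=((u_j,v_j))_{j=1}^t\in(\F_q^2)^t$, define the core
\[
K_T=\{z\in K:\ z_{j,f}=0\text{ whenever }f(u_j)\ne v_j\}.
\]
There are $n=q^{2t}$ cores. Every block assignment is encoded by exactly one label with $f(u_j)=v_j$. So all cores are nonempty if $K$ is nonempty: move the weight of each block assignment to that label.

\textbf{Case 1: the formula is satisfiable.} Fix a satisfying assignment. For each of the $q^t$ choices of constant terms, put weight $1$ on the corresponding label in every block. These points satisfy~\eqref{eq:nogood}, and each core contains one of them. Hence $K\ne\emptyset$ and $\tau_0\le q^t$. In particular, if linear programming shows that $K$ is empty, we can reject at once.

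\textbf{Case 2: the formula is unsatisfiable and $K\ne\emptyset$.} Put $\eta=1/(2D)$. Consider an $\eta$-group, and let $z$ be one of its chosen points. Call a label $f$ \emph{heavy} in block $j$ if $z_{j,f}>\eta$. The coordinates that are not heavy sum to at most $1/2$, so every block has a heavy label. Let $J$ be the set of blocks with at least two heavy labels.

A heavy coordinate is positive in all the chosen points of the group. Therefore every $K_T$ in the group has $f(u_j)=v_j$ for all heavy labels $f$ of block $j$. This leaves at most $q$ possibilities for $(u_j,v_j)$, and at most $q/2$ if $j\in J$. So the group has at most $q^t2^{-|J|}$ members.

We claim that $|J|>\gamma t$, where $\gamma=1/((B+1)(6B+1))$. Let $\sigma$ be the assignment encoded by the unique heavy labels outside $J$. For every $I$ disjoint from $J$, we have $\sum_{j\in I}z_j(\sigma_j)\ge|I|-1/2$. By~\eqref{eq:nogood}, no restriction of $\sigma$ is refutable. Taking $U=I$ to be the blocks of one clause shows that $\sigma$ satisfies every clause that avoids $J$. If $|J|\le\gamma t$, let $U$ consist of $J$ and its adjacent blocks, and let $I=U\setminus J$. Then $|U|\le t/(B+1)$, so $\sigma$ extends to $J$ in a way that satisfies every clause meeting $J$. The formula would then be satisfiable, which proves the claim. It follows that $\tau_\eta\ge q^t2^{\gamma t}$.

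Now apply Lemma~\ref{lem:centers}. For fixed $\alpha$ and $B$, the dimension is $d=\Theta(t)$. By~\eqref{eq:sandwich}, the two cases are separated by a factor $\Omega(2^{\gamma t}/t^{3/2})=2^{\Omega(d)}$. A polynomial-time $2^{o(d)}$-approximation would thus decide satisfiability in time $n^{O(1)}=2^{O(N\log B/B)}$. The constant in this exponent depends only on $\alpha$ and on the algorithm. Taking $B$ large contradicts ETH.
\end{proof}

\subsection{Below the Threshold}

There are absolute constants $B_0$ and $C$ such that, for every $B\ge B_0$, it is NP-hard to estimate the domination number of graphs of maximum degree at most $B$ within a factor $\ln B-C\ln\ln B$. This is due to Chleb\'ik and Chleb\'ikov\'a~\cite{CC}, building on Trevisan~\cite{Tre}.

Our cores will be simplices spanned by closed neighborhoods. The difficulty is that a tour might profit from visiting them in their interiors. As in~\cite{AKLV}, we prevent this by replicating the graph. Here the number of copies has to be polynomial in $B$, and we arrange them by means of an affine plane.

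\begin{theorem}\label{thm:dom}
For all sufficiently small $g>0$, some factor $\Omega(\log\frac1g)$ is NP-hard to achieve on disjoint $(\sqrt2-g)$-fat convex bodies.
\end{theorem}
\begin{proof}
Put $\alpha=\sqrt2-g$ and $B=\lfloor(15g)^{-1/8}\rfloor$, and assume $B\ge\max(B_0,4)$. Take a graph on a vertex set $V$, with maximum degree at most $B$ and domination number $\gamma$. Write $N[v]$ for the closed neighborhood of $v$. Choose a prime $p$ with $B^2+1\le p\le2B^2+2$. Greedily find a map $\col:V\to\F_p$ that gives distinct values to distinct vertices at distance at most $2$.

We use one copy of the graph for each $\omega=(\omega_1,\omega_2)\in\F_p^2$. The \emph{hub} of a vertex $u$ in copy $\omega$ is $h(u,\omega)=(u,\ \omega_1+\omega_2\col(u))$. Take orthonormal vectors $e_{u,\omega}$ and $e_h$, one for each vertex of each copy and one for each hub. Set
\[
X_{u,\omega}=e_{u,\omega}+p\,e_{h(u,\omega)},\qquad K_{v,\omega}=\conv\{X_{u,\omega}:u\in N[v]\}.
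\]

\textbf{A short tour.} Visit $X_{u,\omega}$ for all $u$ in a minimum dominating set and all $\omega$, one hub after another. There are $\gamma p^2$ points and $\gamma p$ hubs. Each step costs $\sqrt2$, plus at most $\sqrt2p$ when the hub changes. Hence $L_K\le3\gamma p^2$.

\textbf{Groups.} Consider a $\frac12$-group with a member $K_{v,\omega}$, whose chosen point is $\sum_u\lambda_uX_{u,\omega}$. If $\lambda_u\ge1/(2B)$, the coordinate of this point at $h(u,\omega)$ exceeds $1/2$. That coordinate is then positive in all the chosen points. So every member $K_{v',\omega'}$ satisfies
\begin{equation}\label{eq:hub}
u\in N[v']\qquad\text{and}\qquad h(u,\omega')=h(u,\omega).
\end{equation}
Let $u$ have the largest coefficient. Then $\lambda_u\ge1/(B+1)$, so~\eqref{eq:hub} holds for $u$.

If $\lambda_u>1/2$, the coordinate along $e_{u,\omega}$ is positive in all the chosen points, and so $\omega'=\omega$. Otherwise a second vertex $u'\in N[v]$ has $\lambda_{u'}\ge1/(2B)$. Since $\col(u)\ne\col(u')$, the two equations given by~\eqref{eq:hub} again force $\omega'=\omega$. Thus each group lies in one copy and is dominated by one vertex. Hence $\tau_{1/2}\ge\gamma p^2$.

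\textbf{Centers.} Let $\Lambda=p^2+1=|X_{u,\omega}|^2$ and $r=\Lambda B^2$. For $i=(v,\omega)$, start with $O_i=\Lambda\sum_{u\in N[v]}e_{u,\omega}$. Each $O_i$ has a positive inner product with at most $B^2$ other centers, and each such product is at most $\Lambda^2(B+1)$. For every such pair, add a new coordinate in which one center equals $\Lambda B$ and the other equals $-\Lambda B$.

Now $\langle O_i,O_j\rangle\le0$ for $i\ne j$, and $|O_i|^2\le\Lambda^2(B+1+B^4)\le2r^2$. Give each center private coordinates equal to $1$ until $|O_i|^2=2r^2$. Then $|O_iO_j|\ge2r$.

A vertex $X$ of $K_i$ has $\langle X,O_i\rangle=\Lambda\ge\langle X,O_j\rangle$ for all $j$. Thus $|XO_i|\le|XO_j|$. Using $\Lambda\le5B^4$, we also get
\[
\frac{|XO_i|^2}{r^2}=2-\frac1{\Lambda B^4}\le2-\frac1{5B^8}\le2-3g\le\alpha^2 .
\]
Both conditions extend from the vertices to all of $K_i$ by convexity.

Lemma~\ref{lem:fatten} now gives $|\TSPN^*|=\Theta(\gamma p^2)$, with absolute constants. An approximation factor $\beta$ for TSPN therefore estimates $\gamma$ within a factor $O(\beta)$. So some $\beta=\Omega(\log B)=\Omega(\log\frac1g)$ is NP-hard to achieve.
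\end{proof}

Theorems~\ref{thm:color}, \ref{thm:eth} and~\ref{thm:dom} give the lower bounds in Theorem~\ref{thm:threshold} and complete its proof.

{\small
\begin{thebibliography}{99}
\bibitem{AKLV} A.~Antoniadis, S.~Kisfaludi-Bak, B.~Laekhanukit, and D.~Vaz. On the approximability of the traveling salesman problem with line neighborhoods. arXiv:2008.12075, 2020.
\bibitem{AH} E.~M. Arkin and R.~Hassin. Approximation algorithms for the geometric covering salesman problem. \emph{Discrete Appl. Math.}, 55, 1994.
\bibitem{Ber} I.~O. Bercea. Improved bounds for the traveling salesman problem with neighborhoods on uniform disks. arXiv:1809.07159, 2018.
\bibitem{BFG} H.~L. Bodlaender, C.~Feremans, A.~Grigoriev, E.~Penninkx, R.~Sitters, and T.~Wolle. On the minimum corridor connection problem and other generalized geometric problems. \emph{Comput. Geom.}, 42, 2009.
\bibitem{CJ} T.-H.~H. Chan and S.~H.-C. Jiang. Reducing curse of dimensionality: improved PTAS for TSP (with neighborhoods) in doubling metrics. \emph{ACM Trans. Algorithms}, 14, 2018.
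\bibitem{CC} M.~Chleb\'ik and J.~Chleb\'ikov\'a. Approximation hardness of dominating set problems in bounded degree graphs. \emph{Inform. and Comput.}, 206, 2008.
\bibitem{Chv} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Math. Oper. Res.}, 4, 1979.
\bibitem{DM} A.~Dumitrescu and J.~S.~B. Mitchell. Approximation algorithms for TSP with neighborhoods in the plane. \emph{J. Algorithms}, 48, 2003.
\bibitem{DT} A.~Dumitrescu and C.~D. T\'oth. The traveling salesman problem for lines, balls, and planes. \emph{ACM Trans. Algorithms}, 12, 2016. arXiv:1303.6659.
\bibitem{EFS} K.~Elbassioni, A.~V. Fishkin, and R.~Sitters. Approximation algorithms for the Euclidean traveling salesman problem with discrete and continuous neighborhoods. \emph{Internat. J. Comput. Geom. Appl.}, 19, 2009.
\bibitem{FK} U.~Feige and J.~Kilian. Zero knowledge and the chromatic number. \emph{J. Comput. System Sci.}, 57, 1998.
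\bibitem{GKPR} A.~Gupta, A.~Kumar, M.~P\'al, and T.~Roughgarden. Approximation via cost sharing: simpler and better approximation algorithms for network design. \emph{J. ACM}, 54, 2007.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63, 2001.
\bibitem{Lov} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Math.}, 13, 1975.
\bibitem{LY} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{J. ACM}, 41, 1994.
\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{Meg} N.~Megiddo. On the complexity of some geometric problems in unbounded dimension. \emph{J. Symbolic Comput.}, 10, 1990.
\bibitem{QQC} B.~Qi, R.~Qi, and X.~Chen. New approximation algorithms for touring regions. In \emph{SoCG}, 2023. arXiv:2303.06759.
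\bibitem{Ran} R.~A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proc. Glasgow Math. Assoc.}, 2, 1955.
\bibitem{Tre} L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. In \emph{STOC}, 2001.
\bibitem{Zel} A.~Zelikovsky. An $11/6$-approximation algorithm for the network Steiner problem. \emph{Algorithmica}, 9, 1993.
\bibitem{Zuc} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory Comput.}, 3, 2007.
\end{thebibliography}}

\end{document}
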